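\documentclass{article}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Question}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\alg}{\operatorname{Alg}}
\newcommand{\climb}{\operatorname{Climb}}
\newcommand{\transp}{\operatorname{Transpose}}
\newcommand{\lanes}{\operatorname{Lanes}}
\newcommand{\negl}{\operatorname{negl}}

\begin{document}

\title{Online Ranking Without Memory: Transposition, Time Scales and Static Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online ranking system displays a list of $n$ items, an adversary chooses one of them, and the system pays its position. Known algorithms that compete with the best list in hindsight keep statistics for every item. We study \emph{self-organizing rules}, which store nothing but the list and see nothing but the position of the chosen item. Against an adversary, the classical guarantee for such a rule is the factor $2$ of Move-to-Front. Near-optimality was known only for i.i.d.\ choices.

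We show that self-organizing rules can approach the best list on every sequence. One randomized rule has long-run regret $O(n^{2/3}\log^{1/3}n)$ per step. Another pays $1+\eps$ times the optimum, plus $\eps^{-O(1)}\log^2n$ per step. Both rest on an analysis of the Transposition rule: slowed down by a random factor, it pays at most $1+\eps$ more per step than the best list in the long run, which extends Coester's recent theorem from i.i.d.\ to arbitrary sequences. Finally, a memoryless rule that may read the names of the items has regret $O(n^{3/2}\sqrt T+T)$ over $T$ steps. For $n\le T\le n^3$ this is optimal even among algorithms with unlimited memory.
\end{abstract}

\section{Introduction}

A system that offers a ranked list to its users would like the item they pick to be near the top. Ailon \cite{Ailon} studied this as a repeated game on a set $V$ of $n$ items. In round $t$ the system shows a ranking $\pi_t$, an item $u_t$ is revealed, and the loss is the position of $u_t$. He proved that the optimal regret over $T$ rounds, with respect to the best fixed ranking, has order $n^{3/2}\sqrt T$. His algorithm keeps a histogram of the past choices and feeds it to a noisy sorting procedure.

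The same game has a much older literature, on self-organizing lists \cite{McCabe,Rivest}, whose purpose is to do without the histogram. There the list itself is the only record of the past. The Move-to-Front rule puts the chosen item first, and pays at most about twice as much as the best fixed list on every sequence \cite{BM}. The Transposition rule advances the chosen item by one place. Coester \cite{Coester} recently proved that on i.i.d.\ choices its stationary loss exceeds the optimum by at most $1$. On suitable sequences, however, both rules lose $\Omega(n)$ more per step than the best list.

So the known ways of approaching the best list need either memory or a stochastic assumption. This paper shows that neither is necessary.

\subsection{Main Results}

Our main result is Theorem~\ref{thm:main}. It gives two randomized rules that use only the position of the chosen item and make at most one exchange per step. On every sequence, the first has long-run regret $O(n^{2/3}\log^{1/3}n)$ per step. The second replaces the factor $2$ of Move-to-Front by $1+\eps$, at an additive price of $\eps^{-O(1)}\log^2n$ per step.

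Theorem~\ref{thm:transpose} concerns Transposition itself. Suppose that each exchange is carried out only with probability $p$. If $p$ is drawn once from a suitable distribution, the long-run regret per step is at most $1+\eps$ on every sequence. A corresponding bound holds for all monotone position weights simultaneously. It is essential that $p$ be random: by Theorem~\ref{thm:lower}, every fixed $p$ has regret $\Omega(n)$ per step.

These guarantees can take a long time to set in, and we state the start-up terms explicitly. Theorem~\ref{thm:named} removes the delay for memoryless rules that may read item names. It matches the regret bound of \cite{Ailon} up to an additive constant per chosen item.

\subsection{Main Techniques}

The analysis in \cite{Ailon} reduces regret to games between two items, and uses the histogram to play all $\binom n2$ of them well. A list without memory can only compare neighbors. We prove an identity which bounds the regret by three terms: one unit per step, a term that telescopes, and a nonnegative combination of comparisons between neighbors. The last term is small whenever the current list carries little information about the next choice (Lemmas~\ref{lem:local} and~\ref{lem:global}).

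An adversary can make this information large by varying the frequencies at the speed at which the list moves. But the information, summed over widely separated speeds, is at most $\log n$ (Lemma~\ref{lem:scales}). A random speed is therefore good. A memoryless rule cannot remember a random speed, so we let the \emph{position} determine it. We split the list into interleaved lanes that move at different speeds. Each lane holds a random sample of the items, so a good order in most lanes is a good order overall.

\section{Definitions and Problem Statement}

A ranking is a bijection $\pi:V\to[n]$, and $S(V)$ is the set of rankings. The sequence $u_1,\dots,u_T\in V$ is fixed in advance by an adversary who knows the algorithm but not its coins. We write
\[
L_T(\alg)=\sum_{t=1}^T\pi_t(u_t),\qquad L_T(\pi)=\sum_{t=1}^T\pi(u_t).
\]
Throughout, $\pi^*$ is an arbitrary fixed ranking. The regret is $\E[L_T(\alg)]-L_T(\pi^*)$ for the best $\pi^*$. In the \emph{$k$-choice} model of \cite{Ailon}, which we use only in Theorem~\ref{thm:named}, a set $U_t$ of at most $k$ items is chosen and the loss is the sum of their positions.

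An algorithm is \emph{memoryless} if the law of $\pi_{t+1}$, given the past, is a fixed function of $\pi_t$ and the current choice. In particular it has no clock and no stored random bits. It is a \emph{self-organizing rule} if moreover $\pi_{t+1}=g\circ\pi_t$, where $g$ is a fresh random permutation of $[n]$ whose law depends only on the position $\pi_t(u_t)$. This is Rivest's model \cite{Rivest} with randomization allowed. Randomness is necessary, because a deterministic algorithm can be made to pay $n$ at every step, while the best ranking pays at most $(n+1)/2$ on average.

Logarithms are natural and $O(\cdot)$ hides absolute constants. For a function $c$ on $V$ we put $c(A)=\sum_{v\in A}c(v)$. We write $\osc\phi=\max\phi-\min\phi$.

\section{The Algorithms and their Guarantees}

The rule $\climb(p)$ (Algorithm~\ref{alg:climb}) divides the positions into consecutive \emph{levels} and occasionally promotes the chosen item by one level. We call it $\transp(p)$ when all levels are single positions and all weights are $1$. The procedure $\lanes$ (Algorithm~\ref{alg:lanes}) interleaves several self-organizing rules, and the result is again a self-organizing rule.

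\begin{algorithm}[t]
\caption{$\climb(p)$}\label{alg:climb}
\begin{algorithmic}[1]
\STATE given: levels of sizes $h_1,\dots,h_D$, listed from the front; weights $\omega_1,\dots,\omega_{D-1}\in(0,1]$
\FOR{$t=1..T$}
\STATE show the list and observe $u_t$
\STATE if $u_t$ is in level $i+1\ge2$, then with probability $p\,\omega_i$ exchange it with a uniformly random item of level $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\lanes(d;\alg_1,\dots,\alg_J)$}\label{alg:lanes}
\begin{algorithmic}[1]
\STATE given: a multiple $d$ of $J$; rules $\alg_j$ for lists of length $m=\lfloor n/d\rfloor$
\STATE lane $r\in[d]$ consists of the positions $r,r+d,\dots,r+(m-1)d$
\STATE start from a uniformly random ranking
\FOR{$t=1..T$}
\STATE show the list and observe $u_t$
\STATE if $u_t$ is in some lane $r$, update that lane by $\alg_j$, where $j\equiv r\pmod J$
\ENDFOR
\end{algorithmic}
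\end{algorithm}

\begin{thm}\label{thm:main}
Let $n\ge2$. There are self-organizing rules, making at most one exchange per step, with the following guarantees for all $T$ and all sequences.
\begin{itemize}
\item[(a)] For each integer $M\ge2$, a rule with
\[
\E[L_T(\alg)]\le L_T(\pi^*)+O\Big(\frac nM+M^2\log M\Big)\,T+n^2e^{O(M^2\log^2M)}.
\]
\item[(b)] For each $\eps\in(0,1)$, a rule with
\[
\E[L_T(\alg)]\le(1+\eps)L_T(\pi^*)+O(\eps^{-16}\log^2n)\,T+e^{O(\eps^{-14}\log^3n)}.
\]
\end{itemize}
\end{thm}

We have not optimized the powers of $\eps$. Two choices of $M$ in part (a) are worth recording.

\begin{cor}
\begin{itemize}
\item With $M=\lceil(n/\log n)^{1/3}\rceil$, the regret per step as $T\to\infty$ is $O(n^{2/3}\log^{1/3}n)$.
\item For fixed $\eps>0$ and large $n$, taking $M=\Theta(1/\eps)$ gives regret at most $\eps nT$ whenever $T\ge C_\eps n$, where $C_\eps$ depends only on $\eps$.
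\end{itemize}
\end{cor}

The algorithm in the next theorem is not quite memoryless. It draws one index $j$ at the start and keeps it.

\begin{thm}\label{thm:transpose}
Let $n\ge2$, $0<\eps\le1/n$, $J\ge68\eps^{-2}\log n$ and $S=\lceil\eps^{-C}\rceil$, where $C$ is a large absolute constant. Draw $j$ uniformly from $[J]$ and run $\transp(S^{1-2j})$ from any initial ranking. Then for every sequence and every nondecreasing $z:\{0,\dots,n\}\to[0,1]$,
\[
\E\sum_{t=1}^Tz(\pi_t(u_t)-1)\le\sum_{t=1}^Tz(\pi^*(u_t))+\eps T+S^{2J}.
\]
In particular, $z(i)=i/n$ gives $\E[L_T(\alg)]\le L_T(\pi^*)+(1+\eps n)T+nS^{2J}$.
\end{thm}

\begin{thm}\label{thm:named}
For all $n,k,T$ there is a memoryless algorithm for the $k$-choice model with regret $O(n^{3/2}\sqrt{kT}+kT)$. There is also one that does not depend on $k$ or $T$ and has regret $O(n^3+kT)$.
\end{thm}

Finally, slowing Transposition down by a known factor does not help.

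\begin{thm}\label{thm:lower}
There is $c>0$ such that for all large $n$ and every $p\in(0,1]$, the rule $\transp(p)$ has regret at least $cnT$ on arbitrarily long sequences.
\end{thm}

\section{Comparison With Previous Work}

\paragraph{Algorithms with memory.}
Blum, Chawla and Kalai \cite{BCK} obtained ratio $1+\eps$ against the best fixed list. Regret bounds follow from \cite{KV,Suehiro,Ailon}. All these algorithms keep a counter or a weight per item.

For $k=1$ and $n\le T\le n^3$, Theorem~\ref{thm:named} cannot be improved by using memory. The lower bound in \cite{Ailon} is stated for large $T$, but its instance works for all $T\ge n$. Indeed, let the choices be independent and uniform, with counts $N_u$. Every algorithm has expected regret $\frac12\sum_{\{u,v\}}\E|N_u-N_v|$. Each difference has second moment $2T/n$ and fourth moment $O(T^2/n^2)$, so the sum is $\Omega(n^{3/2}\sqrt T)$ by H\"older's inequality.

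\paragraph{Self-organizing rules.}
Rivest \cite{Rivest} conjectured that Transposition is the best rule for every i.i.d.\ source. The exact statement is false \cite{ANW}, but Coester \cite{Coester} proved it up to an additive $1$. Mizgerd \cite{Mizgerd} showed that an additive $O(1)$ is reached in polynomial time. These results assume independence, and our proofs do not use them. For arbitrary sequences, Move-to-Front has ratio $2$ \cite{BM,ST}, and a cyclic sequence shows that this is tight. We know of no earlier self-organizing rule with adversarial regret $o(n)$ per step. Rules that promote items through levels are familiar from caching, where they have been analyzed for independent requests \cite{GVH}.

\paragraph{Bounded memory and time scales.}
Memory bounds for prediction with experts are studied in \cite{SWXZ,PR}. Those algorithms have a workspace separate from their decision. The principle that any sequence looks stationary at most time scales is not ours: it appears in \cite{Drucker,FKT,QV}, and Lemma~\ref{lem:scales} is an entropy version of it. Our contribution is to turn it into a rule with no workspace. This needs a quantitative analysis of Transposition, since each additional time scale takes up room in the list.

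\section{Implications for List Update}

In the list update model \cite{ST}, the initial list is given and rearrangements are charged. Theorem~\ref{thm:main} survives both changes. Let $B$ be its start-up term, and let the rule also reshuffle the list uniformly with probability $1/(n^2B)$ per step. Applying the theorem between reshuffles handles any initial list. This adds at most $1$ per step and changes the start-up term to $n^3B$. As for rearrangements, the rules built in Section~\ref{sec:main} use $d$ lanes of length $m$ and move with probability at most $1/m$. They thus make $O(d)$ adjacent swaps per step in expectation, which the stated per-step terms absorb.

Our analysis also gives an explicit rate for ordinary Transposition on i.i.d.\ choices. The proof is at the end of the next section.

\begin{cor}\label{cor:iid}
For i.i.d.\ choices, any initial ranking and any fixed $\pi^*$,
\[
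\E[L_T(\transp(1))]\le\E[L_T(\pi^*)]+T+O(n^4\log(nT)).
\]
\end{cor}

Dividing by $T$ and letting $T\to\infty$ recovers the theorem of \cite{Coester}.

\section{Proof of Theorem~\ref{thm:transpose}}\label{sec:transpose}

We prove the first two lemmas for general levels and weights, since Section~\ref{sec:main} needs them. For $a,b\ge0$ let $\kappa(a,b)=a\log(a/b)-a+b$, with $\kappa(0,b)=b$. This function is nonnegative, jointly convex and homogeneous. It satisfies
\begin{align}
b(1-r)&\le\kappa(a,b)-a\log r&&(r>0),\label{eq:k1}\\
|a-b|&\le2\kappa(a,b)/\lambda+2\lambda a&&(0<\lambda\le1/2),\label{eq:k2}\\
\kappa(a,b')&\le\kappa(a,b)+b'-b&&(b'\ge b).\label{eq:k3}
\end{align}
The first is $\log x\le x-1$ at $x=rb/a$. Taking $r=e^{\pm\lambda}$ in it gives $|a-b|\le\kappa(a,b)/\lambda+\lambda b$, which implies the second. The third is immediate.

Let $A_i=A_i(\pi)$ be the set of items in level $i$, and let $\pi^{uv}$ be $\pi$ with $u$ and $v$ exchanged. For $\phi:S(V)\to\R$ put
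\[
\Delta\phi(\pi,u)=\frac{\omega_i}{h_i}\sum_{v\in A_i}\big(\phi(\pi^{uv})-\phi(\pi)\big)\quad\text{if }u\in A_{i+1},
\]
and $\Delta\phi(\pi,u)=0$ if $u\in A_1$. One step of $\climb(p)$ changes $\phi$ by $p\,\Delta\phi$ in expectation.

A distribution $F$ on pairs $(\pi,u)$ is \emph{$\beta$-balanced} if $|\E_F\Delta\phi|\le\beta\osc\phi$ for all $\phi$. If its marginals are $\mu$ and $q$, define
\[
I_F(u)=\sum_\pi\kappa\big(F(\pi,u),\mu(\pi)q(u)\big),\qquad I_F=\sum_uI_F(u).
\]
Thus $I_F$ is the mutual information between the ranking and the choice.

\begin{lem}\label{lem:scales}
Let $S\ge2$ be an integer, let $S^{2J}$ divide $T$, and let $f(u)$ be the fraction of rounds in which $u$ is chosen. Partition $[T]$ into a family $\mathcal W_j$ of intervals of length $S^{2j}$. For each $j\in[J]$ and $W\in\mathcal W_j$ there is a $(3/S)$-balanced distribution $F_W$ such that:
\begin{itemize}
\item[(i)] For $\climb(S^{1-2j})$ and $t$ uniform in $W$, the law of $(\pi_t,u_t)$ is within total variation distance $1/S$ of $F_W$, and has the same second marginal.
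\item[(ii)] For every $u$, \ $\sum_{j=1}^J\E_{W\in\mathcal W_j}I_{F_W}(u)\le f(u)\log(1/f(u))$, where $W$ is uniform.
\end{itemize}
\end{lem}

\begin{proof}
Let $p=S^{1-2j}$, and let $q_W$ be the empirical distribution of the choices in $W$. Let $W'$ range over the intervals of $\mathcal W_{j-1}$ inside $W$, and let $\nu_{W'}$ be the law of the ranking in the first round of $W'$. Define
\[
F_W=\E_{W'}[\nu_{W'}\otimes q_{W'}].
\]
The list changes during $W'$ with probability at most $p|W'|=1/S$, which proves (i). By telescoping, the average of $\E\Delta\phi(\pi_t,u_t)$ over $t\in W$ has absolute value at most $\osc\phi/(p|W|)=\osc\phi/S$. Since $|\Delta\phi|\le\osc\phi$, balance follows from (i).

The product of the marginals of $F_W$ is $\E_{W'}[\nu_{W'}\otimes q_W]$. With $\eta(x)=x\log(1/x)$, convexity and homogeneity of $\kappa$ give
\[
I_{F_W}(u)\le\E_{W'}\kappa\big(q_{W'}(u),q_W(u)\big)=\eta(q_W(u))-\E_{W'}\eta(q_{W'}(u)).
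\]
After averaging over $W$, this telescopes in $j$. The term for $j=0$ vanishes, and the term for $j=J$ is at most $\eta(f(u))$ by concavity.
\end{proof}

The next lemma says that if a balanced distribution is close to a product, then the items of level $i+1$ are on average hardly more popular than those of level $i$. This remains true when each comparison is weighted according to the items in front.

\begin{lem}\label{lem:local}
Let $F$ be $\beta$-balanced and $0<\delta\le1$. Take any functions $\tilde\mu:S(V)\to[\delta/n!,2]$ and $q_i:V\to[\delta/n,2]$, and set
\[
R_i(\pi,u)=\tilde\mu(\pi)q_i(u),\qquad K_i=\sum_\pi\sum_{u\in A_{i+1}}\kappa\big(F(\pi,u),R_i(\pi,u)\big).
\]
If $g_i(\pi)\in[0,1]$ depends only on the set $A_1\cup\dots\cup A_{i-1}$, then
\begin{multline*}
\sum_{i<D}\omega_i\sum_\pi g_i(\pi)\Big(R_i(\pi,A_{i+1})-\frac{h_{i+1}}{h_i}R_i(\pi,A_i)\Big)\\
\le\sum_{i<D}\omega_iK_i+\beta n^2\log(2n/\delta).
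\end{multline*}
\end{lem}

\begin{proof}
The $i$th term on the left is $\omega_i/h_i$ times the sum of $g_i(\pi)\tilde\mu(\pi)(q_i(u)-q_i(v))$ over triples $(\pi,u,v)$ with $u\in A_{i+1}$ and $v\in A_i$. Pair such a triple with $(\pi^{uv},v,u)$, which has the same value of $g_i$. Write $x=\tilde\mu(\pi)$, $y=\tilde\mu(\pi^{uv})$, $a=q_i(u)$ and $b=q_i(v)$. By the AM--GM inequality, the pair contributes
\[
g_i\,(x-y)(a-b)\le\big(\sqrt{xa}-\sqrt{yb}\big)^2.
\]
The right side is the sum over the two triples of $R_i(\pi,u)(1-r)$, where $r=r(\pi,u,v)=\sqrt{yb/(xa)}$. Moreover $\log r=\psi(\pi^{uv})-\psi(\pi)$ for the single function
\[
\psi(\pi)=\frac12\log\tilde\mu(\pi)+\frac12\sum_{i<D}\ \sum_{w\in A_{i+1}\cup\dots\cup A_D}\log q_i(w).
\]
(This is the test function of Donsker and Varadhan \cite{DV}, formed with the product weights of \cite{Rivest}.) By (\ref{eq:k1}), each triple satisfies
\[
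R_i(\pi,u)(1-r)\le\kappa\big(F(\pi,u),R_i(\pi,u)\big)-F(\pi,u)\log r.
\]
Summing bounds the left side of the lemma by $\sum_i\omega_iK_i-\E_F\Delta\psi$. Finally, $\osc\psi\le n^2\log(2n/\delta)$.
\end{proof}

We now pass from neighbors to an arbitrary competing ranking.

\begin{lem}\label{lem:global}
Let $F$ be $\beta$-balanced for Transposition. For all $0<\lambda\le1/2$, $0<\delta\le1$ and nondecreasing $z:\{0,\dots,n\}\to[0,1]$,
\[
\E_F\big[z(\pi(u)-1)-z(\pi^*(u))\big]\le2\lambda+\Big(n+\frac2\lambda\Big)(I_F+3\delta)+2\beta n^3\log\frac{2n}\delta.
\]
\end{lem}

\begin{proof}
Put $c(v)=z(\pi^*(v))$ and
\[
\phi(\pi)=\sum_v\pi(v)c(v),\qquad G_i(\pi)=\sum_{v:\,\pi(v)\le i}c(v)-\sum_{r=1}^iz(r).
\]
Then $G_0=0$, and $0\le G_i\le n$ because $z$ is nondecreasing. If $u$ has position $i\ge2$ and predecessor $v$, then $G_{i-2}-G_{i-1}=z(i-1)-c(v)$ and $\Delta\phi(\pi,u)=c(v)-c(u)$. Adding these gives the key identity
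\begin{equation}\label{eq:identity}
z(i-1)-c(u)=\Gamma(\pi,u)+\Delta\phi(\pi,u),\qquad\Gamma(\pi,u):=G_{i-2}-G_{i-1}.
\end{equation}
For $i=1$ put $\Gamma=0$; then (\ref{eq:identity}) holds with ``$\le$''. We have $|\Gamma|\le1$ and $\E_F\Delta\phi\le\beta n^2$.

Let $\mu,q$ be the marginals of $F$, and let $R(\pi,u)=(\mu(\pi)+\delta/n!)(q(u)+\delta/n)$. By (\ref{eq:k3}), $K:=\sum_{\pi,u}\kappa(F,R)\le I_F+3\delta$. By (\ref{eq:k2}),
\[
\E_F\Gamma\le\sum_{\pi,u}R\,\Gamma+2K/\lambda+2\lambda.
\]
Summing by parts and dropping the term $-G_{n-1}R(\pi,A_n)\le0$, we get
\[
\sum_{\pi,u}R\,\Gamma\le\sum_{i<n}\sum_\pi G_{i-1}(\pi)\big(R(\pi,A_{i+1})-R(\pi,A_i)\big).
\]
Lemma~\ref{lem:local} with $g_i=G_{i-1}/n$ bounds this by $nK+\beta n^3\log(2n/\delta)$.
\end{proof}

To prove Theorem~\ref{thm:transpose}, discard fewer than $S^{2J}$ final rounds so that $S^{2J}$ divides $T$. This costs at most $S^{2J}$. Apply Lemma~\ref{lem:global} to each $F_W$ of Lemma~\ref{lem:scales}, with $\lambda=\eps/8$ and $\delta=1/S$. By part (ii), the average of $I_{F_W}$ over $j$ and $W$ is at most $(\log n)/J$. Since $n+2/\lambda\le17/\eps$, part (i) bounds the expected excess loss per round by
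\[
\frac\eps4+\frac{17}\eps\Big(\frac{\log n}J+\frac3S\Big)+\frac{6n^3\log(2nS)}S+\frac1S.
\]
This is at most $\eps$ when $C$ is large enough, because $n\le1/\eps$ and $\eps\le1/2$. \qed

For Corollary~\ref{cor:iid}, let $F$ be the law of $(\pi_t,u_t)$ for $t$ uniform in $[T]$. It is $(1/T)$-balanced, and $I_F=0$. Apply Lemma~\ref{lem:global} with $z(i)=i/n$, $\lambda=1/(2T)$ and $\delta=1/T^2$, and multiply by $nT$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first show that lanes simulate a random choice among rules.

\begin{lem}\label{lem:lanes}
Let $\rho,\alpha,B\ge0$. Suppose that on $m$ items, for every initial ranking, every sequence and every $\pi^*$,
\[
\frac1J\sum_{j=1}^J\E[L_T(\alg_j)]\le\rho L_T(\pi^*)+\alpha T+B.
\]
If $J$ divides $d$ and $\lfloor n/d\rfloor=m$, then on $n$ items
\[
\E[L_T(\lanes)]\le\rho L_T(\pi^*)+(\rho+\alpha+1)\,dT+d^2B.
\]
\end{lem}

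\begin{proof}
No item ever changes lanes. Each lane runs its rule on the subsequence of choices that belong to it, and the item in place $i$ of a lane has position at most $di$. The initial contents of all lanes have the same distribution, and each $\alg_j$ serves $d/J$ lanes. Hence the expected loss incurred in the lanes is at most
\[
d^2\,\E\Big[B+\sum_{t:\,u_t\in V_1}\big(\rho\,\pi^*_1(u_t)+\alpha\big)\Big],
\]
where $V_1$ is a uniform $m$-subset of $V$ and $\pi_1^*$ is the ranking that $\pi^*$ induces on it. An item $u$ lies in $V_1$ with probability at most $1/d$. Given that it does, the mean of $\pi^*_1(u)$ is at most $1+\pi^*(u)/d$. So the display is at most $\rho L_T(\pi^*)+(\rho+\alpha)dT+d^2B$. Finally, an item lies in no lane with probability less than $d/n$, which costs at most $d$ per round.
\end{proof}

\subsection{Part (a)}

Let $J=\lceil68M^2\log M\rceil$, and let $d$ be the least multiple of $J$ with $d\ge n/M$. Then $d\le n/M+J$ and $m=\lfloor n/d\rfloor\le M$. If $m\le1$, then $n<2d$ and the claim is trivial. Otherwise apply Theorem~\ref{thm:transpose} to $m$ items with $\eps=1/M$. It gives the hypothesis of Lemma~\ref{lem:lanes} with $\rho=1$, $\alpha=2$ and $B=MS^{2J}=e^{O(M^2\log^2M)}$. \qed

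\subsection{Part (b)}

We may assume that $\eps$ is below a small absolute constant, and it suffices to obtain the ratio $1+O(\eps)$. Take $d=J=\lceil\eps^{-14}\log^2n\rceil$ and $m=\lfloor n/d\rfloor$. We may also assume $m\ge1/\eps$, since otherwise $n=O(J/\eps)$ and the claim is trivial. Let $S=m^C$ for a large absolute integer $C$. We will choose levels and weights for which the rules $\climb(S^{1-2j})$ satisfy the hypothesis of Lemma~\ref{lem:lanes} with
\begin{equation}\label{eq:goal}
\rho=1+O(\eps),\qquad\alpha=O(\eps^{-2}),\qquad B=mS^{2J}.
\end{equation}
This implies part (b). From here on $V$ has $m$ items.

Let $D\ge1$ be the largest integer with $\eps^{-2}((1+\eps)^D-1)\le m$. Define $s_0$ by $s_0((1+\eps)^D-1)=m$, so that $\eps^{-2}\le s_0\le3\eps^{-2}$. Put $s_i=s_0(1+\eps)^i$. Level $i$ ends at position $N_i=\lceil s_i-s_0\rceil$, and its weight is $\omega_i=s_i/s_D$. Then
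\begin{equation}\label{eq:levels}
s_i-s_0\le N_i\le s_i,\qquad(1-\eps)\eps s_i\le h_{i+1}\le(1+\eps)\eps s_i,\qquad s_D\le4m^2.
\end{equation}

Fix a $(3/S)$-balanced $F$ with marginals $\mu,q$, and set
\[
c(v)=\pi^*(v),\quad X=\E_F[c(u)],\quad P_i=\Pr\nolimits_F[u\in A_i],\quad Y=\sum_is_iP_i.
\]
Thus $X$ is the loss of $\pi^*$, and $Y\ge\E_F[\pi(u)]$. We write $\negl$ for any term of absolute value at most $m^{O(1)}(\log S)/S$, with an exponent independent of $C$. Let $\chi:V\to[0,m]$. Balance, applied to $\phi=\chi(A_{i+1}\cup\dots\cup A_D)$, gives
\begin{equation}\label{eq:flux}
\E_F\big[\chi(u)\,\mathbf 1_{u\in A_{i+1}}\big]=\E_F\Big[\frac{\chi(A_i)}{h_i}\,\mathbf 1_{u\in A_{i+1}}\Big]+\negl.
\end{equation}

\paragraph{Reducing to neighboring levels.}
We need a substitute for the $G_i$ of Lemma~\ref{lem:global} whose size depends only on the length of the prefix. For $A\subseteq V$ let
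\[
G(A)=\max_{A'\subseteq V\setminus A}\Big\{(1-\eps)\Big(\binom{|A|+|A'|}2-\binom{|A|}2\Big)-c(A')\Big\}.
\]
If $|A'|=r$, then $c(A')\ge r^2/2$, so the expression is at most $|A|r-\eps r^2/2$. Hence $0\le G(A)\le|A|^2/(2\eps)$. Put $G_i=G(A_1\cup\dots\cup A_i)$, so that $G_0=0$. Restricting the maximum that defines $G_{i-1}$ to sets containing $A_i$ gives
\[
(1-\eps)N_{i-1}h_i-c(A_i)\le G_{i-1}-G_i.
\]
Multiply by $F(\pi,A_{i+1})/h_{i+1}$ and sum over $\pi$ and $i<D$. On the left use (\ref{eq:flux}) with $\chi=c$, together with $h_i/h_{i+1}=1+O(\eps)$ and $N_{i-1}\ge(1+\eps)^{-2}s_{i+1}-s_0$. On the right sum by parts. Since $s_1P_1=O(\eps^{-2})$, we obtain
\begin{equation}\label{eq:YXZ}
(1-O(\eps))\,Y\le(1+O(\eps))\,X+O(\eps^{-2})+Z+\negl,
\end{equation}
where
\[
Z=\sum_{i<D}\sum_\pi\frac{G_{i-1}}{h_{i+1}}\Big(F(\pi,A_{i+1})-\frac{h_{i+1}}{h_i}F(\pi,A_i)\Big).
\]

\paragraph{Bounding $Z$.}
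Let $\delta=1/S$ and $\gamma=\eps^7/\log(mS)$. Call $v$ \emph{$i$-heavy} if $c(v)\le\gamma s_i$. There are at most $\gamma s_i$ such items. Define $\tilde\mu=\mu+\delta/m!$, and let $q_i(v)$ be $\delta/m$ if $v$ is $i$-heavy and $q(v)+\delta/m$ otherwise. With $R_i=\tilde\mu\otimes q_i$, set
\[
\widehat K_i=\sum_\pi\sum_{u\in A_i\cup A_{i+1}}\kappa\big(F(\pi,u),R_i(\pi,u)\big).
\]
By (\ref{eq:levels}), $G_{i-1}/h_{i+1}=\eps^{-2}s_ig_i$ for some $g_i\in[0,1]$, and $h_{i+1}/h_i\le2$. Replace $F$ by $R_i$ in the $i$th term of $Z$. By (\ref{eq:k2}), this changes the term by at most
\[
\eps^{-2}s_i\big(4\widehat K_i/\lambda+4\lambda(P_i+P_{i+1})\big).
\]
After all the replacements, Lemma~\ref{lem:local} bounds the sum by $\eps^{-2}\sum_is_i\widehat K_i+\negl$. Taking $\lambda=\eps^3$ gives
\begin{equation}\label{eq:Z}
Z\le5\eps^{-5}\sum_{i<D}s_i\widehat K_i+8\eps Y+\negl.
\end{equation}

\paragraph{Bounding $\widehat K_i$.}
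For items that are not $i$-heavy use (\ref{eq:k3}). For $i$-heavy items use $F(\pi,u)\le\tilde\mu(\pi)$, which implies $\kappa(F,R_i)\le F\log(mS)+R_i$. Thus
\[
\widehat K_i\le\sum_{u:\,c(u)>\gamma s_i}I_F(u)+\log(mS)\Pr\nolimits_F[u\in A_i\cup A_{i+1},\ u\text{ is $i$-heavy}]+\negl.
\]
No item is $1$-heavy, because $\gamma s_1<1$. For $i\ge2$, apply (\ref{eq:flux}) at $i-1$ and at $i$, with $\chi$ the indicator of the $i$-heavy items. They fill at most an $O(\gamma/\eps)$ fraction of level $i-1$ or level $i$. So the probability above is at most $O(\gamma/\eps)(P_i+P_{i+1})+\negl$. Also, the numbers $s_i$ that are smaller than $c(u)/\gamma$ sum to at most $2c(u)/(\eps\gamma)$. Substituting in (\ref{eq:Z}) and then in (\ref{eq:YXZ}) yields
\begin{equation}\label{eq:Y}
Y\le(1+O(\eps))X+O(\eps^{-2})+O(\eps^{-13}\log(mS))\sum_uc(u)I_F(u)+\negl.
\end{equation}
Now fix $C$ so that the last term is at most $1$.

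\paragraph{Averaging over time scales.}
Discard fewer than $S^{2J}$ final rounds, at a cost of at most $mS^{2J}$, and apply (\ref{eq:Y}) to the distributions $F_W$ of Lemma~\ref{lem:scales}. The average of $X$ over $j$ and $W$ is $\bar X=\sum_uc(u)f(u)\ge1$, the loss per round of $\pi^*$. Since $f\log(1/f)\le2f\log m+m^{-2}$, part (ii) bounds the average of $\sum_uc(u)I_{F_W}(u)$ by $(2\bar X\log m+1)/J$. By the choice of $J$, the third term of (\ref{eq:Y}) averages to $O(\eps)\bar X$. By part (i), the true loss per round exceeds the average of $Y$ by at most $m/S\le1$. This proves (\ref{eq:goal}). \qed

\section{Proof of Theorem~\ref{thm:named}}

We run gradient descent \cite{Zinkevich} on a grid coarse enough that its state can be read off the displayed list. The list itself holds almost all of the state. The rest is written in the relative order of adjacent items, as in Munro's implicit data structures \cite{Munro}. Fix a linear order on the item names.

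We may assume $n\ge200$, since otherwise every ranking has regret $O(kT)$. Let $b$ be an integer with $32\le b\le n$, and let $K=\lceil n/b\rceil\le n/16$.

\paragraph{The state.}
A state is a vector $x\in\{b,2b,\dots,Kb\}^V$ such that
\begin{equation}\label{eq:feasible}
x(A)\ge|A|(|A|+1)/2\qquad\text{for all }A\subseteq V.
\end{equation}
Initially all entries equal $Kb$. When $U_t$ is chosen, subtract $b$ from $x(u)$ for each $u\in U_t$. Then, as long as (\ref{eq:feasible}) fails, take a smallest violated set $A$ (found by sorting) and add $b$ to a uniformly random entry in $A$.

Minimality gives $x(v)<|A|\le n$ for all $v\in A$, so no entry ever exceeds $Kb$. Consequently the total number of additions is at most the total number of subtractions, which is at most $kT$.

A subtraction changes $\|x-\pi^*\|_2^2$ by $b^2-2b(x(u)-\pi^*(u))$. An addition increases it by at most $b^2$ in expectation, because $x(A)<\pi^*(A)$. Its initial value is at most $4n^3$. Writing $x_t$ for the state in round $t$, we conclude that
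\begin{equation}\label{eq:ogd}
\E\sum_t\sum_{u\in U_t}\big(x_t(u)-\pi^*(u)\big)\le2n^3/b+bkT.
\end{equation}

\paragraph{The displayed list.}
First let $n=2h$. Sort the items by their entries $x_{(1)}\le\dots\le x_{(n)}$, and group them into consecutive pairs. Put $w_j=x_{(2j-1)}/2+3/4$. By (\ref{eq:feasible}),
\[
2\sum_{j\le r}x_{(2j-1)}\ge\sum_{i\le2r-1}x_{(i)}\ge r(2r-1),\quad\text{so}\quad\sum_{j\le r}w_j\ge\frac{r(r+1)}2.
\]
A nondecreasing vector satisfying these inequalities dominates, coordinatewise, a convex combination of permutations of $(1,\dots,h)$. This is the standard description of the permutahedron \cite{Edmonds}. By Carath\'eodory's theorem, $h$ permutations suffice. Fix such a combination as a function of the sorted entries alone. Draw a permutation $g$ from it, and put pair $j$ in positions $2g(j)-1$ and $2g(j)$. Whatever the order within the pairs, $\E[\pi(u)\mid x]\le x(u)+3/2$.

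If $n$ is odd, do this for all items except a fixed item $v_0$, and insert $v_0$ at position $\min(x(v_0),n)$. In both cases $\E[\pi(u)\mid x]\le x(u)+3$.

\paragraph{Recovering the state.}
Each pair stores one bit, according to whether its names are in increasing order. In these $\lfloor n/2\rfloor$ bits, read from front to back, we write four things:
\begin{itemize}
\item the multiset of entries of $x$;
\item the index of $g$ in the convex combination;
\item for each of the fewer than $K$ pairs with unequal entries, which item has the smaller one;
\item the value $x(v_0)$, if $n$ is odd.
\end{itemize}
The number of possible messages is at most
\[
\binom{n+K}K2^Kn^2\le(34e)^{n/16}n^2\le2^{(n-1)/2}\qquad(n\ge200),
\]
so the message fits. It determines $g$, hence the index $j$ of each displayed pair, hence $x$. The algorithm is therefore memoryless: it decodes $x_t$ from $\pi_t$, updates it, and draws $\pi_{t+1}$.

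By (\ref{eq:ogd}), the regret is at most $2n^3/b+(b+3)kT$. Taking $b=32$ proves the second claim. If $kT\ge n$, taking $b=\max(32,\lceil\sqrt{n^3/(kT)}\rceil)$ proves the first. If $kT<n$, the trivial bound $nkT$ suffices. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Number the items $1,\dots,n$. Let $Q$ consist of the last $\lfloor n/2\rfloor$ of them, and let $\pi^*$ rank $Q$ first. Fix a small constant $\theta>0$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $p$. The adversary alternates two phases.
\begin{itemize}
\item \emph{Reset:} for $v=n,n-1,\dots,1$, choose $v$ for $\lceil(n+n^{2/3})/p\rceil$ consecutive rounds.
\item \emph{Drift:} make $\lceil\theta n^2/p\rceil$ independent uniform choices from $Q$.
\end{itemize}
By the Chernoff bound, with probability $1-o(1)$ every item reaches the front during its turn in a reset, and the list ends in numerical order. We analyze a drift that starts from this order, followed by a reset. Such a cycle has $O(n^2/p)$ rounds, so events of probability $o(1)$ affect its expected regret by $o(n^3/p)$.

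\paragraph{The drift.}
Initially the mean position of $Q$ exceeds its mean under $\pi^*$ by at least $n/2$. Each exchange lowers it by at most $1/|Q|$, and at most $\theta n^2+1$ exchanges are expected. The expected regret of the phase is therefore at least $(\theta/2-O(\theta^2))n^3/p$.

An item moves with probability at most $2p/|Q|$ per round. So with probability $1-o(1)$, no item moves more than $5\theta n$ times. On this event, consider the items that start more than $10\theta n+2$ places from both the middle and the end of the list. Those outside $Q$ never move. Those in $Q$ always have their successor in $Q$. As long as that is so, the position of such an item is a martingale with $O(n)$ expected unit steps, and its expected displacement is $O(\sqrt n)$. The remaining $O(\theta n)$ items move at most $5\theta n$ places each. The number of inversions of a permutation is at most its total displacement \cite{DG}, so the drift creates $O(\theta^2n^2)+o(n^2)$ inversions in expectation.

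\paragraph{The reset.}
Let $i_v$ be the number of items with smaller numbers that are behind $v$ after the drift. If all earlier turns succeed, $v$ starts its turn at position $n-i_v$. It needs $1/p$ rounds in expectation to leave each position, so its turn has expected loss at least
\[
\big((n-i_v)^2/2-o(n^2)\big)/p\ge\big(n^2/2-ni_v-o(n^2)\big)/p.
\]
Every fixed ranking pays $(1+o(1))n^3/(2p)$ for the phase. Since $\sum_vi_v$ is the number of inversions, the expected regret of the reset is at least $-(O(\theta^2)+o(1))n^3/p$.

For small $\theta$ and large $n$, each cycle thus has expected regret $\Omega(n^3/p)$ in $O(n^2/p)$ rounds. Repeating the cycle, and then fixing the adversary's coins, completes the proof. \qed

\section{Lower Bounds, Start-Up Time and Future Work}

For memoryless algorithms that read names, the long-run regret per step is $O(1)$. For self-organizing rules we have shown that it is $O(n^{2/3}\log^{1/3}n)$, and we have no lower bound that grows with $n$. By Theorem~\ref{thm:transpose}, a random mixture of such rules achieves $1+\eps$. A proof of a growing lower bound must therefore tailor the sequence to the rule.

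\begin{prob}
What is the optimal long-run regret per step of a self-organizing rule? Is it bounded independently of $n$?
\end{prob}

To reach regret $\eps n$ per step, Theorem~\ref{thm:named} needs $O(n/\eps^2)$ rounds, as does the algorithm of \cite{Ailon}. Theorem~\ref{thm:main} has the same dependence on $n$, but an exponential dependence on $1/\eps$, because its time scales are widely separated.

\begin{prob}
Can a self-organizing rule reach regret $\eps n$ per step within $\operatorname{poly}(n,1/\eps)$ rounds?
\end{prob}

\end{document}
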